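\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Noise correction in total variation: a quasi-polynomial algorithm\\ using the score at one noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denoising score matching learns the score function of data corrupted by Gaussian noise of some variance $\sigma^2$. Half-denoising corrects the resulting bias to first order. At fixed $\sigma$, however, the remaining bias can drive the total variation error to one as the dimension $d$ grows. We show that the score at one noise level is enough to sample at any fixed lower level $\tau>0$, within total variation $\eps$, using $(d/\eps)^{O(\log^2(d/\eps))}$ score evaluations. The result holds for all log-concave distributions, and more generally under the Lipschitz condition on the scores that is usual in the theory of diffusion models. If the data have a Gaussian component of their own, the algorithm samples from the noise-free distribution. The score estimate can be any measurable function with inverse-polynomial mean-square error. For log-concave data we determine the accuracy required: it is $(\eps/d)^{\Theta(\sigma^2/\tau^2)}$. The algorithm solves a backward heat equation along the probability flow, and its only moves are Langevin steps with the noisy-data score.
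\end{abstract}

\section{Introduction}

A diffusion model learns the score function of the data at many noise levels. Its sampling guarantees need an accurate score at every level down to the one where the sampler stops \citep{chen2023}. \citet{hyvarinen2025} asked whether one level could be enough. His noise-corrected Langevin algorithm amounts to sampling the noisy distribution and then taking a short step along the noisy-data score. In the simplest case the step is half of the one prescribed by the Tweedie--Miyasawa formula.

The theory that followed concerns small noise. For regular densities, half-denoising has error $O(\sigma^4)$ \citep{beyler2025}, and higher orders can be reached using derivatives of the score \citep{liang2025a,liang2025b}. At a fixed noise level such formulas leave a bias, and in high dimension the bias is easy to detect. For example, if the data are $\cN(0,I)$ in $\R^d$, half-denoising an exact noisy sample gives variance $1+\sigma^4/(4+4\sigma^2)$ in each coordinate. The total variation error then tends to one as $d$ grows. Classical deconvolution does remove noise of a fixed size, but at a cost exponential in $d$.

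Here we show that a fixed amount of noise can be removed, to any accuracy in total variation, at quasi-polynomial cost. We assume what is commonly assumed for diffusion models: the true scores are Lipschitz, and the estimate has a small mean-square error. We also reach the usual conclusion, a sample close in total variation to the data smoothed at a small level $\tau$. The difference is that we are given no score below the level $\sigma$, and $\sigma/\tau$ can be any constant, or even a power of $\log d$. Lower bounds show that the score accuracy we require is optimal for log-concave data, up to a constant factor in the exponent. They also show that neither the Lipschitz condition nor the condition $\tau>0$ can be dropped.

Half-denoising treats the score as constant along each trajectory of the probability flow. Our starting point is that the true evolution along these trajectories obeys a closed equation in which only the given score appears. The equation is nonlinear and ill-posed. We prove that a weighted least-squares iteration nevertheless solves it from any initial guess in $O(\log^2(d/\eps))$ rounds. Each round can be carried out by Langevin simulation with polynomially many calls to the previous round.

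\section{Background}

\subsection{Score functions and posterior covariance}

Let $x\sim p$ be the data in $\R^d$, and let $\nu\sim\cN(0,I)$ be independent noise. Denote the density of $x+\sqrt t\,\nu$ by $p_t$ and its score function by $s_t=\nabla\log p_t$. The Tweedie--Miyasawa formula \citep{robbins1956,miyasawa1961} and its derivative read
\begin{equation}\label{tweedie}
s_t(y)=-\frac{\E\{\nu\mid x+\sqrt t\,\nu=y\}}{\sqrt t},\qquad
\nabla s_t(y)=\frac{\cov(x\mid x+\sqrt t\,\nu=y)}{t^2}-\frac It .
\end{equation}
We are given the noise level $\sigma$ and want to reach a level $\tau\le\sigma$. Our only assumption on the data is that, for some $L\ge1$,
\begin{equation}\label{assumption}
\cov(x\mid x+\sqrt t\,\nu=y)\preceq Lt\,I\qquad\text{for all } y\in\R^d,\ t\in[\tau^2/2,\sigma^2].
\end{equation}
By (\ref{tweedie}) this is the Lipschitz condition $-I/t\preceq\nabla s_t\preceq(L-1)I/t$. It holds in the following cases.
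\begin{itemize}
\item For every log-concave $p$, it holds with $L=1$ \citep{brascamp1976}.
\item If $p$ is supported in a ball of radius $R$, it holds with $L=\max(1,2R^2/\tau^2)$.
\item If $|\nabla\log p|\le C_\Psi$, as assumed by \citet{hyvarinen2025}, it holds with $L=(1+\sigma C_\Psi)^2$ \citep{brigati2024}.
\end{itemize}
The condition is preserved, with the same $L$, by products and rotations. It therefore allows exponentially many modes.

\subsection{Score matching and Langevin sampling}

Denoising score matching \citep{vincent2011} minimizes the mean-square error of the score under the noisy distribution. Accordingly, we assume that we can evaluate a Borel function $\hat s$ with
\begin{equation}\label{scoreerror}
\sigma^2\,\E_{y\sim p_{\sigma^2}}|\hat s(y)-s_{\sigma^2}(y)|^2\le\delta^2 .
\end{equation}
The estimate need not be continuous or a gradient.

The Langevin diffusion $dY_\theta=s_{\sigma^2}(Y_\theta)\,d\theta+\sqrt2\,dW_\theta$ is reversible with respect to $p_{\sigma^2}$. Its use for sampling that distribution with an estimated score is well studied \citep{lee2022}. Our subject is the removal of the noise, so we take one sample from $p_{\sigma^2}$ as given. Any total variation error in that sample adds to the final error.

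\subsection{Probability flow and half-denoising}

The probability flow \citep{song2021} is defined by
\begin{equation}\label{flow}
X_r'(y)=\tfrac12 s_{\sigma^2-r}(X_r(y)),\qquad X_0(y)=y,
\end{equation}
where the prime denotes the derivative in $r$. If $y\sim p_{\sigma^2}$, then $X_r(y)\sim p_{\sigma^2-r}$. Half-denoising, $y\mapsto y+\frac{\sigma^2}2s_{\sigma^2}(y)$, is a single Euler step for (\ref{flow}) \citep{beyler2025}. A second Euler step would already need a score that we do not have.

\section{Noise correction in total variation}

\subsection{Proposed algorithm}\label{sec:alg}

Rescale so that $\sigma=1$, and write $\rho=p_1$ and $s=s_1$. Put
\[
\lambda=\sigma^2/\tau^2,\qquad t_0=\tau^2/2,\qquad T=1-t_0,\qquad b=L\,t_0^{-L-1}.
\]
Throughout, $r\in[0,T]$ is the variance removed so far and $t=1-r$ is the variance that remains. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm when $y\sim\rho$. For a time-dependent field, $\|f\|_T^2=\int_0^T\|f_r\|^2dr$.

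\paragraph{The equation to be solved}
Consider the score along the flow, $U_r(y)=s_t(X_r(y))$, and the Jacobians $N_r=\nabla U_r$ and $J_r=\nabla X_r=I+\frac12\int_0^rN_q\,dq$. Lemma~\ref{lem:flow} in the Appendix shows that
\begin{equation}\label{closed}
U_r'=-\dv(N_ra_r)-N_ra_r\,s,\qquad a_r=\tfrac12J_r^{-1}J_r^{-\top},\qquad U_0=s,
\end{equation}
where the divergence is taken row by row. The only score in (\ref{closed}) is $s$.

We need a way to compute the coefficient $a_r$ that stays well behaved when $U$ is replaced by a poor guess. Let $\clip$ be the Frobenius projection onto the matrices of operator norm at most $b$. Let $\proj$ be the Frobenius projection onto the symmetric matrices with eigenvalues in $[0,b]$. Define a regularized inverse by $J^-=\psi(J^\top J)J^\top$, where $\psi(z)=1/\max(z,t_0)$, and set
\begin{equation}\label{Gamma}
\Gamma_r(J,N)=\proj\Big[\tfrac12t^{1-L}J^-\Big(\tfrac{L-1}tI-NJ^-\Big)(J^-)^\top\Big].
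\end{equation}
For the true flow, the same lemma gives
\begin{equation}\label{aformula}
a_r=t^{L-1}\big(\tfrac12I+A_r\big),\qquad A_r=\int_0^r\Gamma_q(J_q,N_q)\,dq .
\end{equation}

\paragraph{Parameters}
For a sufficiently large constant $C_1$ depending only on $L$, let
\begin{equation}\label{params}
K=C_1\lambda^L\log(d/\eps)+(2\lambda)^{C_1},\qquad h=e^{-4K},\qquad k_r=Kt^{L-1}(1+t),\qquad \varphi_r=\int_0^rk_q\,dq .
\end{equation}
Let $\Pi$ be the projection of $\R^d$ onto the ball of radius $h^{-3}$ centred at the origin.

\paragraph{Derivatives from Langevin steps}
Let $P$ be the transition kernel of the Langevin diffusion over time $h$. Let $y\sim\rho$ and $\tilde y\sim P(y,\cdot)$, so that the pair $(y,\tilde y)$ is exchangeable. Put
\[
Z=\frac{\tilde y-y}{\sqrt{2h}},\qquad \bar Z(y,\tilde y)=Z\,\mathbf 1\{h|Z|^2\le1\}\,\mathbf 1\{h|s(y)|^2\le1\}.
\]
For a vector field $V(y)$ and a vector function $G(y,\tilde y)$, define
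\begin{equation}\label{DM}
\cD V(y,\tilde y)=\frac{V(\tilde y)-V(y)}{\sqrt{2h}},\qquad \cM G(y)=\E\{G\bar Z^\top\mid y\}.
\end{equation}
Thus $\cM\cD V$ approximates the Jacobian of $V$. By exchangeability, the $L^2$ adjoints are
\begin{equation}\label{adjoints}
\cD^*G(y)=\frac{\E\{G(\tilde y,y)-G(y,\tilde y)\mid y\}}{\sqrt{2h}},\qquad \cM^*F(y,\tilde y)=F(y)\bar Z(y,\tilde y),
\end{equation}
and $\cD^*\cD=(I-P)/h$. Finally, let
\begin{equation}\label{S}
\Lambda=(K+\cD^*\cD)^{1/2},\qquad (\cS f)_r=\int_r^Te^{-(q-r)\Lambda^2}\Lambda f_q\,dq .
\end{equation}
Then $v=\cS f$ solves $v'=\Lambda^2v-\Lambda f$ with $v_T=0$. All these operators are bounded.

\paragraph{One round}
The algorithm updates a field $f_r(y)$. The field $v=\cS f$ is its current approximation of $e^{-\varphi}U$, and $\cS$ serves as a preconditioner. From $v$, compute
\begin{equation}\label{hats}
\hat N_r=\clip(e^{\varphi_r}\cM\cD v_r),\qquad \hat J_r=I+\tfrac12\int_0^r\hat N_q\,dq,\qquad \hat A_r=\int_0^r\Gamma_q(\hat J_q,\hat N_q)\,dq,
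\end{equation}
and define the self-adjoint operator
\begin{equation}\label{B}
B_rV=t^{L-1}\cD^*\Big[\tfrac12\cD V+\cM^*\big((\cM\cD V)\hat A_r\big)\Big].
\end{equation}
In these terms, (\ref{closed}) asks for $v'=(B-k)v$ and $v_0=s$. We hold $B$ fixed and measure the two residuals with the linear map
\begin{equation}\label{G}
\cG_f\,g=\Big(\Lambda^{-1}\big[(\cS g)'-(B-k)\cS g\big],\ (\cS g)_0\Big)=\big(\cE\cS g-g,\ (\cS g)_0\big),
\end{equation}
where $\cE_r=\Lambda-\Lambda^{-1}(B_r-k_r)$. The squared norm of a pair is $\|\cdot\|_T^2+\|\cdot\|^2$. One round is the projected gradient step
\begin{equation}\label{Phi}
\Phi(f)=\Pi\Big[f-\alpha\,\cG_f^*\big(\cG_ff-(0,\Pi\hat s)\big)\Big],\qquad\alpha=(20b)^{-2}.
\end{equation}
Start from $f=0$ and perform $n_*=\lceil(2\lambda)^{C_1}K^2\rceil$ rounds. Given the noisy sample $y$, return
\begin{equation}\label{output}
y+\frac12\int_0^{T_1}e^{\varphi_r}(\cS f)_r(y)\,dr+\frac\tau2\,\nu,\qquad T_1=1-\tfrac34\tau^2,
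\end{equation}
with fresh noise $\nu\sim\cN(0,I)$.

\paragraph{Monte Carlo evaluation}
No field is stored. Each linear operation above is an average over times and Langevin steps, because
\begin{equation}\label{mixtures}
e^{-\theta\Lambda^2}=e^{-\theta K}\,\E P^{\,j},\quad j\sim\text{Poisson}(\theta/h),\qquad\quad
\Lambda^{-1}=K^{-1/2}\,\E e^{-\xi\cD^*\cD/K},\quad\xi\sim\text{Gamma}(\tfrac12,1),
\end{equation}
and $\Lambda=\Lambda^2\Lambda^{-1}$. To evaluate an iterate at one point, we replace these averages by sample means and call the previous iterate recursively. We simulate $P$ by small Euler steps with $\hat s$, and we omit the indicator involving $s$ from $\bar Z$. Lemma~\ref{lem:mc} gives the details.

\subsection{Theoretical analysis}

\subsubsection{Informal argument}

Equation (\ref{closed}) is a heat equation run backward, so stepping through it in time would amplify errors without bound. The algorithm fits the whole trajectory at once, with the weight $e^{-\varphi}$. The weight has two effects.

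First, its rate $k_r$ decreases with $r$. For any coefficient of the form (\ref{hats}), this makes the smallest singular value of $\cG_f$ at least of order $K^{-1/2}$.

Second, the coefficient depends on $v$ only through an integral over earlier times, and under the weight this integral gains a factor $1/K$. An error $e$ in the current guess therefore perturbs the equation by about $\|e\|_T/K$. For large $K$ this is smaller than the residual $\|e\|_T/\sqrt K$ by which the error reveals itself, so the gradient step makes progress.

The dimension does not enter this comparison. In each matrix product one factor is bounded in operator norm and the other is measured in Frobenius norm. The dimension enters only the additive errors, and only polynomially. Hence $K$ of order $\log(d/\eps)$ is enough.

\subsubsection{Rigorous analysis}

Our main result is proven in Appendices~\ref{app:main} and~\ref{app:lemmas}.

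\begin{theorem}\label{thm:main}
For every $L\ge1$ there is a constant $C$ such that the following holds. Let $d\ge1$, $0<\eps\le1/10$, $0<\tau\le\sigma$ and $\lambda=\sigma^2/\tau^2$. Assume that $p$ satisfies (\ref{assumption}), and that $\hat s$ satisfies (\ref{scoreerror}) with
\begin{equation}\label{deltabound}
\delta\le e^{-(2\lambda)^C}\,(\eps/d)^{C\lambda^L}.
\end{equation}
Given one sample from $p_{\sigma^2}$, the algorithm of Section~\ref{sec:alg} evaluates $\hat s$ at most
\begin{equation}\label{cost}
\exp\big((2\lambda)^C\log^3(d/\eps)\big)
\end{equation}
times. The law of its output is within $\eps$ of $p_{\tau^2}$ in total variation.
\end{theorem}

The algorithm needs to know only $d,L,\sigma,\tau$ and $\eps$. Its other work consists of arithmetic, random number generation and decompositions of $d\times d$ matrices, and the number of these operations also has the form (\ref{cost}). No moment or mixing assumption is made.

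For fixed $L$ and $\lambda$, the required score accuracy is polynomial although the number of evaluations is not. The algorithm may therefore meet many points at which $\hat s$ is entirely wrong. The proof handles this by controlling the mean of each iterate in $L^2$, one round at a time.

\subsection{Special case: Sampling the noise-free data}

If the data have a Gaussian component of their own, all of the added noise can be removed.

\begin{corollary}\label{cor:clean}
Let $p=\mu*\cN(0,\kappa^2I)$, where $\mu$ is log-concave or, more generally, satisfies the bound in (\ref{assumption}) for $t\in[\kappa^2/2,\kappa^2+\sigma^2]$. Fix $L$ and $\sigma/\kappa$. Suppose we have one sample from $p_{\sigma^2}$ and an estimate satisfying (\ref{scoreerror}) with $\delta\le(\eps/d)^{C'}$. Then we can sample from $p$ itself, within total variation $\eps$, using at most $(d/\eps)^{C'\log^2(d/\eps)}$ evaluations of $\hat s$. Here $C'$ depends only on $L$ and $\sigma/\kappa$.
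\end{corollary}
Proof: Apply Theorem~\ref{thm:main} to $\mu$, with the given variance $\kappa^2+\sigma^2$ and the target variance $\kappa^2$. $\square$

This covers Gaussian mixtures with a common isotropic covariance and means in a ball of radius $O(\kappa)$, as well as rotated products of such mixtures. The added noise may be any constant multiple of $\kappa$.

\section{Limits of noise correction}

The next result, proven in Appendix~\ref{app:lower}, shows what goes wrong when the conditions of Theorem~\ref{thm:main} are relaxed. Consider algorithms that receive one sample from $p_{\sigma^2}$ and may evaluate $\hat s$ any number of times. We say that accuracy $\delta$ is \textit{insufficient} for a class of distributions if every such algorithm has total variation error above $\eps$ for some $p$ in the class and some $\hat s$ satisfying (\ref{scoreerror}).

\begin{theorem}\label{thm:lower}
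Let $0<\eps\le1/10$. Let $\mathcal C$ be the class of densities with $\frac12I\preceq-\sigma^2\nabla^2\log p\preceq\frac32I$.
\begin{enumerate}
\item If $\lambda\ge16$ and $d/\eps$ is large enough in terms of $\lambda$, then $\delta=(\eps/d)^{\lambda/16}$ is insufficient for $\mathcal C$.
\item If $\tau=0$ and $d/\eps$ is large enough, then $\delta=\exp(-\sqrt{d/\eps}/250)$ is insufficient for $\mathcal C$.
\item If $\lambda\ge400$ and $d$ is large enough, then $\delta=e^{-cd}$ is insufficient for the class of all distributions, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Log-concave data have $L=1$. For them, Theorem~\ref{thm:main} and part~1 identify the required accuracy as $(\eps/d)^{\Theta(\sigma^2/\tau^2)}$, for each $\lambda\ge16$ and all large $d/\eps$. Part~2 shows that bounds on the Hessian cannot replace the Gaussian component in Corollary~\ref{cor:clean}. Part~3 shows that some condition like (\ref{assumption}) is needed.

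\section{Related methods and future directions}

Sampling from a single noise level goes back at least to the walk-jump method of \citet{saremi2019}. The corrections studied by \citet{hyvarinen2025}, \citet{beyler2025} and \citet{liang2025a,liang2025b} are far cheaper than ours, and their errors are controlled by powers of $\sigma$. \citet{tian2026} turn a score error at one level into a Wasserstein bound for generators trained on manifold data. \citet{daras2023,daras2024} show that a consistency condition determines the score at unobserved noise levels, and they use it as a training loss. Theorem~\ref{thm:main} is a quantitative and algorithmic counterpart of that uniqueness statement. To our knowledge, no earlier work gives total variation accuracy at a fixed ratio $\sigma/\tau$ with a number of evaluations subexponential in $d$, even for general log-concave data.

Several ideas in the proof come from elsewhere. Writing a heat flow as an equation for the transport map was studied by \citet{evans2005}. The monotonicity that we build into $\hat A$ is related, in the log-concave case, to results of \citet{kim2012} and \citet{klartag2023}. Lemma~\ref{lem:carleman} is a Carleman estimate of the kind introduced for backward uniqueness by \citet{lions1960}. Such weights have been used to make reconstruction methods globally convergent \citep{baudouin2013,klibanov2019,le2022}. Those works concern bounded domains of fixed dimension and a known principal part. Here the principal part depends on the unknown, and the contraction must be independent of the dimension. Our use of Lemma~\ref{lem:residual} follows the tangential cone argument of \citet{hanke1995}.

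Parts 1 and 2 of Theorem~\ref{thm:lower} use the oscillating perturbations of classical deconvolution \citep{carroll1988,fan1991}. Part~3 is a soft-covering argument \citep{wyner1975}. \citet{xun2026} use related random supports to show that general distributions require many noise levels.

Our algorithm is not practical as it stands, and we report no experiments. We do not know whether polynomially many evaluations suffice. The superpolynomial cost comes entirely from recomputing earlier iterates. The proof would work equally well if each iterate were replaced by a fitted model with the same bound and with $L^2$ error at most $h$. This suggests a training procedure with $O(\log^2(d/\eps))$ regression rounds, whose usefulness remains to be tested.

\section{Conclusion}

For data with Lipschitz scores, a score estimate of inverse-polynomial accuracy at one noise level is enough to sample in total variation at any fixed lower level, at quasi-polynomial cost. If the data have a Gaussian component, this removes the whole bias of denoising score matching. Going further below the training level requires a more accurate score, and for log-concave data the exponent of that accuracy grows linearly in $\sigma^2/\tau^2$.

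\appendix

\section{Main proof of Theorem~\ref{thm:main}}\label{app:main}

We keep $\sigma=1$ and use three kinds of constants, whose values may change from line to line:
\begin{itemize}
\item $C$ depends only on $L$;
\item $C_\lambda$ is at most $(2\lambda)^C$, and in particular does not depend on $d$;
\item $C_d$ is at most $(2\lambda d)^C$.
\end{itemize}
None of them depends on $K$ or $C_1$. We choose $C_1$ last. We may therefore assume $K\ge C_\lambda$ and $e^K\ge C_d$ on the finitely many occasions when this is needed. Put
\[
\eta=\sqrt K\,e^{-\varphi_T}.
\]
Since $Kt_0^{L-1}\le k_r\le2K$, we have $\sqrt h=e^{-2K}\le e^{-\varphi_T}\le\eta$. The constant in the theorem is chosen after $C_1$, so (\ref{deltabound}) allows us to assume $\delta\le h^C$ for any required $C$.

\paragraph{The target of the iteration}
Define
\begin{equation}\label{target}
\bar u=e^{-\varphi_T}U_T,\qquad u_r=e^{-\varphi_r}U_r-\bar u,\qquad f^\star=\Lambda u-\Lambda^{-1}u' .
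\end{equation}
Since $u_T=0$, we have $\cS f^\star=u$. By Lemmas~\ref{lem:flow} and~\ref{lem:diff}, the $L^4$ norms of $U_r$ and $U_r'$, and the norm $\|\cD U_r\|$, are at most $C_d$. Hence
\begin{equation}\label{sizes}
\|\Lambda\bar u\|\le C_d\,\eta,\qquad \|f^\star\|_T\le C_d\sqrt K .
\end{equation}
The kernel $P$ is a contraction on $L^4(\rho)$. By (\ref{mixtures}), so is $\Lambda^{-1}$, while $\Lambda$ has norm at most $K+2/h$ there. So $f^\star_r$ has $L^4$ norm at most $C_d/h$. The inequality $|z-\Pi z|\le h^3|z|^2$ now gives
\begin{equation}\label{trunc}
\|f^\star-\Pi f^\star\|_T\le C_dh,\qquad\|\Pi\hat s-s\|\le\delta+\|\Pi s-s\|\le C_dh .
\end{equation}

\paragraph{Contraction}
Let $f$ be any bounded Borel field. Write $e=f-f^\star$, $\cG=\cG_f$ and $\zeta=\cG f^\star-(0,\Pi\hat s)$. Lemmas~\ref{lem:carleman} and~\ref{lem:residual} state that
\[
\alpha\|\cG\|^2\le1,\qquad\|\cG e\|^2\ge\frac{\|e\|_T^2}{C_\lambda K},\qquad\|\zeta\|\le\frac{C_\lambda}K\|e\|_T+C_d\,\eta .
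\]
The argument of $\Pi$ in (\ref{Phi}) differs from $f^\star$ by $e-\alpha\cG^*(\cG e+\zeta)$, and
\begin{align*}
\|e-\alpha\cG^*(\cG e+\zeta)\|_T^2
&\le\|e\|_T^2-2\alpha\ip{\cG e}{\cG e+\zeta}+\alpha\|\cG e+\zeta\|^2\\
&=\|e\|_T^2-\alpha\|\cG e\|^2+\alpha\|\zeta\|^2
\le\Big(1-\frac{\alpha}{C_\lambda K}+\frac{\alpha C_\lambda}{K^2}\Big)\|e\|_T^2+C_d\,\eta^2 .
\end{align*}
For $K\ge C_\lambda$, the term in $K^{-2}$ is at most half of the term in $K^{-1}$. Take square roots, and use (\ref{trunc}) and the fact that $\Pi$ is $1$-Lipschitz. This gives
\begin{equation}\label{contraction}
\|\Phi(f)-f^\star\|_T\le\Big(1-\frac1{C_\lambda K}\Big)\|f-f^\star\|_T+C_d\,\eta .
\end{equation}

\paragraph{The randomized iterates}
Start with the routine that returns zero, and apply Lemma~\ref{lem:mc} repeatedly. Let $f^n_r(y)$ be the mean output of the $n$th routine on input $(r,y)$. This is a deterministic bounded field. By the lemma and Jensen's inequality, $\|f^{n+1}-\Phi(f^n)\|_T\le h$. Iterating (\ref{contraction}) for $n_*\ge2C_\lambda K^2$ rounds and using (\ref{sizes}), we obtain
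\[
\|f^{n_*}-f^\star\|_T\le C_d\sqrt Ke^{-2K}+C_dK\eta\le C_dK\eta .
\]

\paragraph{Putting the results together}
By (\ref{flow}) and (\ref{target}),
\[
X_{T_1}(y)=y+\frac12\int_0^{T_1}e^{\varphi_r}(u_r+\bar u)(y)\,dr .
\]
Let $\hat X$ be the computed value of (\ref{output}) before the last noise is added. We have $\|\cS\|\le1$ by (\ref{energy}) below, and Lemma~\ref{lem:mc} bounds the error in evaluating the integral by $h$. Also $\varphi_T-\varphi_{T_1}\ge Kt_0^L/2$, because $T-T_1=t_0/2$. Therefore
\[
\E|\hat X-X_{T_1}(y)|\le C_d\,e^{\varphi_{T_1}}K\eta+h\le C_dK^{3/2}e^{-Kt_0^L/2}\le C_d\,e^{-Kt_0^L/4}.
\]
Since $t_0=1/(2\lambda)$, the choice (\ref{params}) makes this at most $\eps\tau$.

Two Gaussians with covariance $\tau^2I/4$ and means $z,\tilde z$ are within $|z-\tilde z|/\tau$ in total variation. So the output is within $\eps$ of the law of $X_{T_1}(y)+\frac\tau2\nu$, which is $p_{\tau^2}$.

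The recursion has depth $n_*+1$ and branches at most $h^{-C}=e^{4CK}$ times at each level. The number of evaluations is thus at most $e^{CKn_*}$, which has the form (\ref{cost}). $\square$

\section{Lemmas used in Theorem~\ref{thm:main}}\label{app:lemmas}

\begin{lemma}[The true flow]\label{lem:flow}
Equations (\ref{closed}) and (\ref{aformula}) hold. The matrices $J_r$ and $N_r$ have operator norm at most $b$. The fields $N_r$ and $N_ra_r$, and their first two derivatives in $y$, are bounded by $C_d$. The $L^4(\rho)$ norms of $U_r$ and $U_r'$ are at most $C_d$.
\end{lemma}
Proof: At level $t$, the posterior laws of $x$ form an exponential family with natural parameter $y/t$. By (\ref{assumption}), the Hessian of its log-partition function is at most $LtI$ everywhere. Every posterior is therefore sub-Gaussian with variance parameter $Lt$, and its cumulants of orders $j=3,4$ have entries at most $C(Lt)^{j/2}$ in absolute value. Dividing these cumulants by $t^j$ gives the derivatives of $\log p_t$ of the same orders. Hence the first three derivatives of $s_t$ are bounded by $C_d$. In particular, (\ref{flow}) defines smooth diffeomorphisms. They carry $\rho$ to $p_t$ by the continuity equation.

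Put $H=\nabla s_t(X_r)$. Then $N=HJ$, $J'=\frac12HJ$ and $-I/t\preceq H\preceq(L-1)I/t$. For a fixed vector $z$, we have $(|Jz|^2)'=\ip{HJz}{Jz}$, so
\[
tI\preceq J^\top J\preceq t^{1-L}I .
\]
This gives the operator norm bounds and shows that $J^-=J^{-1}$. Differentiating $J'=\frac12HJ$ once and twice in $y$ gives linear equations with the same homogeneous part, whose propagator has norm at most $b$. Their source terms are successively bounded by $C_d$. The bounds on the derivatives of $J$, $J^{-1}$, $N$ and $Na$ follow.

Since $a'=-\frac12J^{-1}HJ^{-\top}$, we have
\[
(t^{1-L}a)'=\tfrac12t^{1-L}J^{-1}\Big(\tfrac{L-1}tI-H\Big)J^{-\top}.
\]
This matrix is symmetric with eigenvalues in $[0,\frac12Lt^{-L-1}]\subset[0,b]$. As $H=NJ^{-1}$, it equals $\Gamma_r(J,N)$. This proves (\ref{aformula}).

The heat equation gives $\partial_ts_t=\frac12\Delta s_t+(\nabla s_t)s_t$. By the chain rule,
\[
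U_r'=-\tfrac12\big(\Delta s_t+(\nabla s_t)s_t\big)(X_r).
\]
By (\ref{tweedie}) and Jensen's inequality, $s_t$ has $L^4(p_t)$ norm at most $C\sqrt{d/t}$. This gives the $L^4$ bounds. Finally, let $V=g\circ X_r$ with $g$ smooth and compactly supported. Integration by parts under $p_t$ gives
\[
\E_\rho\ip{U_r'}V=\tfrac12\E_{p_t}\ip{\nabla s_t}{\nabla g}=\tfrac12\E_\rho\ip{NJ^{-1}}{(\nabla V)J^{-1}}=\E_\rho\ip{Na}{\nabla V}.
\]
Integration by parts under $\rho$ then gives (\ref{closed}). $\square$

\begin{lemma}[Langevin differences]\label{lem:diff}
We have $\|\cM\|\le4$. For each $r$,
\begin{equation}\label{consistent}
\|\cD U_r-\cM^*N_r\|+\|\cM\cD U_r-N_r\|+\big\|\Lambda^{-1}\big(U_r'-\cD^*\cM^*(N_ra_r)\big)\big\|\le C_d\sqrt h .
\end{equation}
In particular, $\|\cD U_r\|\le C_d$.
\end{lemma}
Proof: Let $Y$ be the Langevin diffusion with $Y_0=y$ and $Y_h=\tilde y$, and put $W^*=\sup_{\theta\le h}|W_\theta|$. The score $s$ is $L$-Lipschitz and $Lh\le\frac12$. The integral equation for $Y$ therefore gives
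\begin{equation}\label{short}
\sup_{\theta\le h}|Y_\theta-y|\le2h|s(y)|+3W^*,\qquad
\big|Z-W_h/\sqrt h\big|\le\sqrt h\,\big(2|s(y)|+3LW^*\big).
\end{equation}
If $h|s(y)|^2\le1$, the last expression has conditional root mean square at most $2+6Lh\sqrt d\le3$, by Doob's inequality. Thus $\E\{\bar Z\bar Z^\top\mid y\}\preceq16I$ for every $y$, which gives $\|\cM^*\|\le4$.

For $y\sim\rho$, the $L^8$ norms of $s(y)$ and $Z$ are at most $C_d$. So $\Pr(Z\ne\bar Z)\le C_dh^4$. By (\ref{short}) and H\"older's inequality, both $Z$ and $\bar Z$ are within $C_d\sqrt h$ of $W_h/\sqrt h$ in $L^4$. It follows that
\begin{equation}\label{second}
\|Z-\bar Z\|+\|\E\{ZZ^\top\mid y\}-I\|+\|\E\{\bar Z\bar Z^\top\mid y\}-I\|\le C_d\sqrt h .
\end{equation}
Taylor's formula gives $|\cD U_r-N_rZ|\le C_d\sqrt h\,|Z|^2$. With (\ref{second}), this bounds the first term of (\ref{consistent}). The second term follows because $\cM\cM^*N_r=N_r\E\{\bar Z\bar Z^\top\mid y\}$.

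For the third term, put $F=N_ra_r$, and write $FZ$ for the function $F(y)Z$ of the pair. By (\ref{adjoints}),
\[
\cD^*(FZ)(y)=-F(y)\,\frac{\E\{\tilde y-y\mid y\}}h-\frac{\E\{(F(\tilde y)-F(y))(\tilde y-y)\mid y\}}{2h}.
\]
The first fraction equals $h^{-1}\int_0^h\E\{s(Y_\theta)\mid y\}\,d\theta$. By (\ref{short}), it is within $C_d\sqrt h$ of $s$ in $L^2$. The $i$th entry of the second fraction is $\sum_{j,l}\partial_lF_{ij}\,\E\{Z_jZ_l\mid y\}$, up to a remainder of at most $C_d\sqrt h\,\E\{|Z|^3\mid y\}$. By (\ref{second}), this fraction is within $C_d\sqrt h$ of $\dv F$. So (\ref{closed}) gives $\|U_r'-\cD^*(FZ)\|\le C_d\sqrt h$. To replace $FZ$ by $\cM^*F=F\bar Z$, use (\ref{second}) together with $\|\Lambda^{-1}\|\le1$ and $\|\Lambda^{-1}\cD^*\|\le1$. $\square$

\begin{lemma}[Conditioning]\label{lem:carleman}
For every bounded Borel $f$ and every $g$ with $\|g\|_T<\infty$,
\[
\frac{\|g\|_T^2}{C_\lambda K}\le\|\cG_f\,g\|^2\le(20b)^2\|g\|_T^2 .
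\]
\end{lemma}
Proof: Whatever $f$ is, $\hat A_r$ is an integral of symmetric matrices with eigenvalues in $[0,b]$. So $B_r$ is Lipschitz in $r$, and
\begin{equation}\label{Bprops}
\tfrac12t_0^{L-1}\cD^*\cD\preceq B_r\preceq(\tfrac12+16b)\cD^*\cD,\qquad t^{1-L}B_r\text{ is nondecreasing in }r .
\end{equation}
We use nothing else about $B$.

\textit{Upper bound.} In this proof, let $v=\cS g$. Take the inner product of $v'=\Lambda^2v-\Lambda g$ with $v$ and integrate. This gives $\frac12\|v_0\|^2+\|\Lambda v\|_T^2=\int_0^T\ip g{\Lambda v}\,dr$, and hence
\begin{equation}\label{energy}
\|v_0\|^2+\|\Lambda v\|_T^2\le\|g\|_T^2 .
\end{equation}
By (\ref{Bprops}) and $k\le2K$, we have $\|\cE v\|_T\le(\frac72+16b)\|\Lambda v\|_T$. The upper bound follows since $b\ge4$.

\textit{A Carleman estimate.} Let $z$ be any field with square-integrable time derivative and $z_T=0$. Put $Q=B-k$ and $\beta=(L-1)/t$. The definition of $k$ gives $-k'=\beta k+Kt^{L-1}$. Combined with the monotonicity in (\ref{Bprops}), this shows that for almost every $r$,
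\[
\ip{Qz}z'\ge2\ip{Qz}{z'}-\beta\ip{Qz}z+Kt^{L-1}\|z\|^2 .
\]
Therefore
\begin{align*}
\|z'-Qz\|^2+\ip{Qz}z'&\ge\|Qz\|^2-\beta\ip{Qz}z+Kt^{L-1}\|z\|^2\\
&\ge\tfrac12\|Qz\|^2+\big(Kt^{L-1}-\tfrac12\beta^2\big)\|z\|^2\ \ge\ \tfrac12\|Qz\|^2+\tfrac12Kt_0^{L-1}\|z\|^2,
\end{align*}
where the last step uses $K\ge C_\lambda$. On the other hand,
\[
\|\Lambda z\|^2\le K\|z\|^2+C_\lambda\big(\ip{Qz}z+k\|z\|^2\big)\le C_\lambda\big(\|Qz\|^2+K\|z\|^2\big).
\]
Integrate over $[0,T]$ and use $-\ip{Q_0z_0}{z_0}\le2K\|z_0\|^2$. We obtain
\begin{equation}\label{carleman}
\|\Lambda z\|_T^2\le C_\lambda\big(\|z'-Qz\|_T^2+K\|z_0\|^2\big).
\end{equation}

\textit{Lower bound.} Put $w=v'-Qv$, so that $\|\cG_fg\|^2=\|\Lambda^{-1}w\|_T^2+\|v_0\|^2$. Let $\chi$ solve $\chi'=(B+K)\chi+w$ with $\chi_T=0$. Taking the inner product with $\chi$ and integrating gives
\[
\tfrac12\|\chi_0\|^2+\int_0^T\ip{(B+K)\chi}\chi\,dr\le\|\Lambda^{-1}w\|_T\,\|\Lambda\chi\|_T .
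\]
Since $B+K\succeq\Lambda^2/C_\lambda$, we get $\|\chi_0\|^2+\|\Lambda\chi\|_T^2\le C_\lambda\|\Lambda^{-1}w\|_T^2$.

The field $z=v-\chi$ satisfies $z_T=0$ and $z'-Qz=-(K+k)\chi$. Thus $\|z'-Qz\|_T^2\le9K\|\Lambda\chi\|_T^2$. Applying (\ref{carleman}) to $z$ gives $\|\Lambda v\|_T^2\le C_\lambda K\|\cG_fg\|^2$. Finally $g=\cE v-\Lambda^{-1}w$, so $\|g\|_T^2\le C_\lambda K\|\cG_fg\|^2$. $\square$

\begin{lemma}[Residual of the true solution]\label{lem:residual}
For every bounded Borel $f$,
\[
\|\cG_ff^\star-(0,\Pi\hat s)\|\le\frac{C_\lambda}K\|f-f^\star\|_T+C_d\,\eta .
\]
\end{lemma}
Proof: Let $v=\cS f$. The map $\clip$ is $1$-Lipschitz and fixes $N_r$. By (\ref{consistent}), (\ref{sizes}) and $e^{-\varphi}U=u+\bar u$,
\begin{equation}\label{Nerr}
e^{-\varphi_r}\|\hat N_r-N_r\|\le4\|\Lambda(v_r-u_r)\|+C_d\,\eta .
\end{equation}
On matrices of operator norm at most $1+b$, the map $\Gamma_r$ is $C_\lambda$-Lipschitz in the Frobenius norm. This follows from three facts. The map $\proj$ is $1$-Lipschitz. Multiplication by a matrix increases the Frobenius norm by at most its operator norm. A Lipschitz scalar function such as $\psi$, applied to symmetric matrices, keeps its Lipschitz constant in the Frobenius norm. Since $T\le1$, equations (\ref{aformula}) and (\ref{hats}) now give
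\[
\|\hat A_r-A_r\|\le C_\lambda\int_0^r\|\hat N_q-N_q\|\,dq .
\]
For $q\le r$ we have $e^{-(\varphi_r-\varphi_q)}\le\exp(-Kt_0^{L-1}(r-q))$. Young's convolution inequality, (\ref{Nerr}) and (\ref{energy}) therefore give
\begin{equation}\label{Aerr}
\|e^{-\varphi}(\hat A-A)\|_T\le\frac{C_\lambda}K\|e^{-\varphi}(\hat N-N)\|_T\le\frac{C_\lambda}K\|f-f^\star\|_T+C_d\,\eta .
\end{equation}

Next, (\ref{aformula}) and (\ref{B}) give the identity
\[
BU-\cD^*\cM^*(Na)=t^{L-1}\cD^*\Big[\tfrac12(\cD U-\cM^*N)+\cM^*\big((\cM\cD U-N)\hat A+N(\hat A-A)\big)\Big].
\]
Both $\hat A$ and $N$ have operator norm at most $b$. With (\ref{consistent}) and $\|\Lambda^{-1}\cD^*\|\le1$, we conclude that
\begin{equation}\label{Uerr}
\|\Lambda^{-1}(U_r'-B_rU_r)\|\le4b\,\|\hat A_r-A_r\|+C_d\sqrt h .
\end{equation}

The first component of $\cG_ff^\star-(0,\Pi\hat s)$ is
\[
\Lambda^{-1}\big(u'-(B-k)u\big)=e^{-\varphi}\Lambda^{-1}(U'-BU)+\Lambda^{-1}(B-k)\bar u .
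\]
The first term on the right is bounded by (\ref{Uerr}) and (\ref{Aerr}). The second has norm at most $C_\lambda\|\Lambda\bar u\|\le C_d\eta$. The second component is $s-\bar u-\Pi\hat s$, which has norm at most $C_d\eta$ by (\ref{sizes}) and (\ref{trunc}). $\square$

\begin{lemma}[Simulation of one round]\label{lem:mc}
There is a constant $C$ such that the following holds when $\delta\le h^C$. Suppose a randomized routine, on input $(r,y)$, returns a vector of norm at most $h^{-3}$ with mean $f_r(y)$. Then there is a routine that makes at most $h^{-C}$ calls to it and to $\hat s$, and whose output $O_r(y)$ satisfies
\[
|O_r(y)|\le h^{-3},\qquad\E_{y\sim\rho}\,\E|O_r(y)-\Phi(f)_r(y)|^2\le h^2\quad\text{for every }r .
\]
The integral in (\ref{output}) can be evaluated with the same cost and the same mean-square error.
\end{lemma}
Proof: We first build an ideal routine that may use $P$ and $s$, and then replace them.

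\textit{Decomposition.} The adjoint in (\ref{Phi}) is given by
\[
\big(\cG_f^*(g,V)\big)_r=\int_0^r\Lambda e^{-(r-q)\Lambda^2}\cE_q^*g_q\,dq-g_r+\Lambda e^{-r\Lambda^2}V .
\]
So $\Phi(f)$ is obtained from $f$ and $\Pi\hat s$ by a fixed number of operations of two kinds.

The pointwise operations are linear combinations, $\clip$, $\Gamma_r$, multiplication by $\hat A_r$, and $\Pi$. The averaging operations send a field $F$ to
\[
\E\big\{\omega_1F_q(y)+\omega_2F_q(y^{(j)})\big\}.
\]
Here the random time $q$ and the random integer $j$ have a law that does not depend on $y$, and $\E j\le1/h$. The point $y^{(j)}$ is reached from $y$ by $j$ transitions of $P$. The weights $\omega_1,\omega_2$ are random linear maps of norm at most $h^{-C}$. Time integrals have this form with $q$ uniform, including those that contain an exponential of $\Lambda^2$, by (\ref{mixtures}). So do $e^{-r\Lambda^2}$ and $\Lambda^{-1}$. The operators $\cD^*\cD$, $\Lambda^2$, $\cM\cD$ and $\cD^*\cM^*$ have this form with $j=1$, by (\ref{DM}), (\ref{adjoints}) and $|\bar Z|\le h^{-1/2}$.

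\textit{The ideal routine.} Replace each expectation by the mean of $m$ independent terms, evaluated recursively. Replace each value of $f$ by the mean of $m$ independent calls to the given routine.

All exact fields and all estimates are bounded by $h^{-C}$. The estimates of $\hat N$ and $\hat J$ have operator norm at most $1+b$. Thus every pointwise operation is $h^{-C}$-Lipschitz on the values that occur. If the input of an averaging operation has root mean square error at most $e$ at every point, its output has error at most $h^{-C}(e+m^{-1/2})$ at every point. The number of operations is fixed, so some $m\le h^{-C}$ gives a final error of at most $h/2$ at every $(r,y)$. Fix this $m$.

\textit{The actual routine.} The points visited by the ideal routine form a tree rooted at $y$, whose edges are transitions of $P$. Calls to the given routine do not affect this tree. Its shape is independent of $y$, and its expected size is at most $h^{-C}$. If $y\sim\rho$, then conditionally on the shape and the sampled times, every vertex has law $\rho$. We make three changes.

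First, we omit the indicators $\mathbf 1\{h|s|^2\le1\}$. By (\ref{tweedie}) and Jensen's inequality, $\E_\rho e^{|s|^2/4}\le2^{d/2}$. So the omission matters with probability at most $h^{-C}2^{d/2}e^{-1/(4h)}$.

Second, we replace each transition of $P$ by $\ell$ Euler steps with drift $\hat s$. Let $\underline\theta$ denote the last grid time before $\theta$. By the Girsanov bound \citep[see][]{chen2023}, the Kullback--Leibler divergence of the exact transition from the simulated one, averaged over a start from $\rho$, is at most
\[
\frac14\int_0^h\E|s(Y_\theta)-\hat s(Y_{\underline\theta})|^2d\theta\le\delta^2+C_d/\ell .
\]
The expectation is under the exact stationary diffusion, so no regularity of $\hat s$ is needed. By the chain rule and Pinsker's inequality, the laws of the two trees are within $h^{-C}(\delta+\ell^{-1/2})$ in total variation.

Third, we return zero if the tree has more than $m_1$ vertices. This happens with probability at most $h^{-C}/m_1$.

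Take $\ell$, $m_1$ and $1/\delta$ to be at least sufficiently large powers of $1/h$. The two routines can then be coupled, with the same $y\sim\rho$, so that they disagree with probability below any prescribed power of $h$. Both outputs are bounded by $h^{-3}$, so their $L^2$ distance can be made at most $h/2$. This proves the claim for $\Phi(f)$. The integral in (\ref{output}) is built from the same operations and its estimates are bounded by $h^{-C}$, so the same proof applies. $\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\sigma=1$, and let $\gamma_t$ be the density of $\cN(0,tI)$. We compare the data distribution $\gamma_1$ with a second distribution $p$. In both cases the algorithm is given $\hat s(y)=-y/2$, which is the exact noisy-data score for $\gamma_1$. The two output laws are then no further apart than the laws of the input sample. It is therefore enough to find $p$ for which this $\hat s$ satisfies (\ref{scoreerror}) and
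\begin{equation}\label{twopoint}
\mathrm{TV}(p_{\tau^2},\gamma_{1+\tau^2})>2\eps+\mathrm{TV}(p_1,\gamma_2).
\end{equation}

\paragraph{Parts 1 and 2}
For $\omega\ge1$, let
\[
p(x)=\gamma_1(x)\prod_{i=1}^d\Big(1+\frac{\sin\omega x_i}{4\omega^2}\Big).
\]
The logarithm of each factor in the product has second derivative at most $\frac13+\frac19$ in absolute value, so $p\in\mathcal C$. Gaussian integration gives
\[
p_t(y)=\gamma_{1+t}(y)\prod_{i=1}^d\Big(1+c_t\sin\frac{\omega y_i}{1+t}\Big),\qquad c_t=\frac1{4\omega^2}\exp\Big(-\frac{\omega^2t}{2(1+t)}\Big).
\]
At $t=1$, the score differs from $\hat s$ by at most $\delta_0=\sqrt d\,e^{-\omega^2/4}$ everywhere. The Kullback--Leibler divergence of $p_1$ from $\gamma_2$ is at most $dc_1^2$, so also $\mathrm{TV}(p_1,\gamma_2)\le\delta_0$.

For $t\le1$, each sine has mean zero and mean square at least $0.3$ under $\gamma_{1+t}$. We have $\sqrt{1+z}\le1+z/2-z^2/12$ for $|z|\le\frac14$. Hence
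\[
\mathrm{TV}(p_t,\gamma_{1+t})\ge1-\int\sqrt{p_t\gamma_{1+t}}\ge1-e^{-dc_t^2/40}.
\]
This exceeds $3\eps$ if $c_t^2\ge200\eps/d$. It remains to choose $\omega$ so that this condition holds at $t=\tau^2$ and $\delta_0\le\delta\le\eps$.

For part~1, take $\omega^2=\frac\lambda2\log(d/\eps)$. Then $c_{\tau^2}\ge(\eps/d)^{1/4}/(2\lambda\log(d/\eps))$, which is enough when $d/\eps$ is large. Also $\delta_0=\sqrt d\,(\eps/d)^{\lambda/8}\le(\eps/d)^{\lambda/16}\le\eps$.

For part~2, take $\omega^2=\sqrt{d/\eps}/60$. Then $c_0^2=225\eps/d$ and $\delta_0=\sqrt d\exp(-\sqrt{d/\eps}/240)$. When $d/\eps$ is large, $\delta_0\le\exp(-\sqrt{d/\eps}/250)\le\eps$.

\paragraph{Part 3}
Let $p$ be uniform on $3^d$ independent points $x_i\sim\gamma_1$. The ratio $w=p_1/\gamma_2$ is the average of the functions $w_i(y)=\gamma_1(y-x_i)/\gamma_2(y)$. For each $y$, we have $\E w_i=1$ and $\E\nabla w_i=0$. Now also average over an independent $y\sim\gamma_2$. Gaussian integration gives $\E w_i^2=2^d$ and $\E|\nabla w_i|^2\le Cd\,2^d$, with $C$ an absolute constant. Hence
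\[
\E(w-1)^2\le(2/3)^d,\qquad\E|\nabla w|^2\le Cd\,(2/3)^d .
\]
We have $|\nabla\log w|\le\max_i|x_i|+|y|$, and the right side has mean square at most $Cd$. By the Cauchy--Schwarz inequality, the expected squared score error is
\[
\E\,w|\nabla\log w|^2=\E\,|\nabla w|\,|\nabla\log w|\le Cd\,(2/3)^{d/2}.
\]
For large $d$, some choice of the points therefore makes both the score error and $\mathrm{TV}(p_1,\gamma_2)$ at most $e^{-cd}$.

Consider the union of the balls of radius $2\tau\sqrt d$ around these points. Its probability under $p_{\tau^2}$ is at least $3/4$ by Markov's inequality. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $\tau\le1/20$. So its probability under $\gamma_{1+\tau^2}$ is at most $(6\sqrt e\,\tau)^d\le2^{-d}$. This gives (\ref{twopoint}) for large $d$. $\square$

\end{document}
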